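# Listing Decision Bireducts: Polynomial Delay, Outlier Limits and Streams

Claude

*Autonomous unpublished manuscript*

**Abstract.** A decision bireduct couples an irreducible set of attributes with a non-extendable set of objects on which those attributes determine the decision. We ask how long it takes to list all $N$ bireducts of a decision system, and obtain different answers for three variants of the notion. Unrestricted bireducts can be listed with polynomial delay in polynomial space. Temporal bireducts of a finite stream can be listed in time $N^2$ times a polynomial in the input size, and under SETH the exponent 2 cannot be lowered, even for binary data. For each fixed rational $\varepsilon\in[0,1)$, the $\varepsilon$-bireducts can be listed in time quasi-polynomial in the input and output size, but under ETH not in time polynomial in that size.

**Keywords:** Bireducts, Enumeration, Polynomial Delay, Data Streams, SETH.

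## 1 Introduction

Decision reducts are the minimal transversals of a discernibility hypergraph [1], so listing them amounts to hypergraph dualization. This task is solvable in time quasi-polynomial in the input and output size [2]. Kobayashi, Kurita and Wasa [3] recently showed that polynomial time is impossible under the Exponential Time Hypothesis (ETH).

Bireducts, introduced in [4] and compared with reducts in [5], allow some objects to be set aside as outliers. Stawicki and Ślęzak [6] studied two variants: $\varepsilon$-bireducts, which limit the number of outliers, and temporal bireducts, whose objects form an interval of a stream. They gave procedures that can produce any bireduct or temporal bireduct after suitable random choices. They also showed that bireducts are the reducts of an enlarged table.

We ask what it costs to obtain *all* bireducts of each kind. For unrestricted and temporal bireducts, the best earlier bounds we know are the quasi-polynomial ones obtained by applying [2] to the enlarged table or to each interval. For $\varepsilon$-bireducts we know of no earlier output-sensitive bound. Table 1 gives our answers.

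**Table 1.** Listing $N$ solutions for $n$ attributes and $m$ objects, with $K=n+m+N$

| Solutions | Upper bound | Excluded |
|---|---|---|
| bireducts | delay $O(n^2m^3)$, polynomial space | |
| temporal bireducts | $O(N^2n^2m^4)$ | $N^{2-\gamma}(nm)^{O(1)}$ for any $\gamma>0$, under SETH |
| $\varepsilon$-bireducts, fixed rational $\varepsilon$ | $K^{O(\log^2K)}$ | $K^{O(1)}$, under ETH |

The closest analogue of the first row is Roman domination, a relaxation of domination whose minimal solutions can be listed with polynomial delay [7,8]. Those algorithms rest on a polynomial extension test, whereas the corresponding test for bireducts turns out to be NP-complete.

The closest result to the second row is due to Mary [9]. Under the Strong Exponential Time Hypothesis (SETH), minimal transversals of hypergraphs with edges of size at most four cannot be listed with an exponent below 2 in their number. That bound does not transfer directly, because the number of temporal bireducts accounts for the reducts of *every* interval. We need a hard instance in which all these families are small at once. The lower bound in the third row is a simple consequence of [3].

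Section 2 recalls the basic notions. Section 3 treats unrestricted bireducts, Section 4 treats $\varepsilon$-bireducts, and Section 5 treats streams. Section 6 concludes the paper.

## 2 Basics of Bireducts and Their Listing

Let $\mathbb A=(U,A\cup\{d\})$ be a decision system with objects $U=\{1,\dots,m\}$ and $|A|=n$ attributes, where $m,n\ge1$. We do not assume consistency. We fix any linear order on the decision values and put
$$D(i,j)=\{a\in A: a(i)\ne a(j)\}.$$

Let $B\subseteq A$. Objects $i,j$ lie in the same *$B$-class* if $D(i,j)\cap B=\emptyset$. A pair $\{i,j\}$ with $d(i)\ne d(j)$ is a *$B$-conflict* if $D(i,j)\cap B=\emptyset$. It is *$B$-critical for $a$* if $D(i,j)\cap B=\{a\}$.

We write $B\Rrightarrow_X d$ if $X\subseteq U$ contains no $B$-conflict. In that case, $B$ is a *reduct of $X$* if no $C\subsetneq B$ satisfies $C\Rrightarrow_X d$, and $X$ is *$B$-maximal* if no $Y\supsetneq X$ satisfies $B\Rrightarrow_Y d$.

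**Definition 1.** [4,6] *Let $B$ be a reduct of $X$. The pair $(B,X)$ is:*

- *a bireduct, if $X$ is $B$-maximal;*
- *an $\varepsilon$-bireduct, if it is a bireduct and $|X|\ge(1-\varepsilon)m$;*
- *a temporal bireduct, if $X$ is a nonempty interval $\langle l,r\rangle=\{l,\dots,r\}$ and no interval $Y$ with $X\subsetneq Y\subseteq U$ satisfies $B\Rrightarrow_Y d$.*

We use the following elementary facts throughout.

**Proposition 1.**

1. *$X$ is $B$-maximal iff, in each $B$-class, it consists of all objects having one chosen decision value that occurs in this class.*
2. *$B$ is a reduct of $X$ iff $B\Rrightarrow_X d$ and $X$ contains a $B$-critical pair for each $a\in B$. Hence a reduct $B$ of $X$ is also a reduct of every $Y\supseteq X$ with $B\Rrightarrow_Y d$.*
3. *If $X$ is $S$-maximal and $B\subseteq S$ is a reduct of $X$, then $(B,X)$ is a bireduct.*

*Proof.* For (1), the $B$-conflicts are exactly the pairs with different decisions inside a $B$-class. For (2), if $B\Rrightarrow_X d$, then the $(B\setminus\{a\})$-conflicts in $X$ are exactly its $B$-critical pairs for $a$. For (3), $B\Rrightarrow_Y d$ implies $S\Rrightarrow_Y d$. □

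If $B\Rrightarrow_W d$, we define the *completion* $\mathrm{cl}_B(W)$ as the following $B$-maximal superset of $W$. In a class meeting $W$, it takes the decision value that $W$ has there. In any other class, it takes the least decision value present. If $B$ is a reduct of $W$, then $(B,\mathrm{cl}_B(W))$ is a bireduct.

A listing algorithm reports each solution exactly once. Its *delay* bounds the time before the first output, between consecutive outputs, and after the last one. All algorithms are deterministic, values are compared in unit time, and logarithms are binary.

ETH says that for some $\delta>0$, 3-SAT on $\nu$ variables cannot be decided in time $O(2^{\delta\nu})$. SETH says that for each $\delta>0$ there is $\kappa$ such that $\kappa$-SAT cannot be decided in time $O(2^{(1-\delta)\nu})$ [10].

A *transversal* of a hypergraph is a vertex set meeting every edge. A set is *independent* if it contains no edge. Thus minimal transversals are the complements of maximal independent sets. We rely on two external results.

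**Proposition 2.** [2,3] *Let $K$ be the total number of vertices, edges and minimal transversals of a hypergraph. The minimal transversals can be listed in time $K^{O(\log K)}$. Under ETH, they cannot be listed in time $K^{O(1)}$.*

## 3 Listing All Decision Bireducts

It is tempting to choose the attributes first and then look for suitable objects. The second step, however, is hard.

**Proposition 3.** *Given $\mathbb A$ and $B\subseteq A$, it is NP-complete to decide whether $(B,X)$ is a bireduct for some $X$.*

*Proof.* The set $X$ is a certificate. For hardness, take a CNF formula in which no clause mentions a variable twice. Use an attribute $z$ and an attribute $c_j$ for each clause $j$, and put $B=A$. Create the following objects, with all unspecified values equal to 0:

- for each variable $x_i$, two twins with $z=i$ and decisions 0 and 1;
- for each occurrence of $x_i$ in a clause $j$, an object with $z=i$ and $c_j=1$, whose decision is 0 if the occurrence is positive and 1 otherwise;
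- two objects with two new values of $z$ and decisions 0 and 1.

An $A$-maximal set omits exactly one twin per variable and nothing else. The decisions of the retained twins form a truth assignment. The set always contains a critical pair for $z$. It contains one for $c_j$ iff the assignment satisfies clause $j$. □

Nevertheless, every bireduct with $B\neq\emptyset$ can be simplified by one well-chosen attribute. The next statement is in the spirit of results on essential variables of total functions [11]. Its acyclicity argument is the one used for Bondy's theorem [12].

**Proposition 4.** *Let $B\ne\emptyset$, and let $W$ be inclusion-minimal among the sets of which $B$ is a reduct. Then there are $b\in B$ and $v\in W$ such that $B\setminus\{b\}$ is a reduct of $W\setminus\{v\}$.*

*Proof.* For each $a\in B$, let $e_a$ be the lexicographically first $B$-critical pair for $a$ in $W$. These pairs are distinct edges of a graph on $W$. The graph is a forest, because along a cycle through $e_a$ the value of $a$ would change exactly once. Let $v$ be its smallest vertex of degree one, and let $e_b$ be the edge at $v$.

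All $e_a$ with $a\ne b$ lie in $W\setminus\{v\}$. By the minimality of $W$, this set therefore contains no $B$-critical pair for $b$. Hence $B\setminus\{b\}\Rrightarrow_{W\setminus\{v\}}d$. The pairs $e_a$ with $a\ne b$ remain critical with respect to $B\setminus\{b\}$. □

**Table 2.** A system whose $A$-critical pairs form the path $2,1,3,4$

| | $a$ | $b$ | $c$ | $d$ |
|---|---|---|---|---|
| 1 | 0 | 0 | 0 | 0 |
| 2 | 0 | 1 | 0 | 1 |
| 3 | 1 | 0 | 0 | 1 |
| 4 | 1 | 0 | 1 | 0 |

In Table 2, $\{a,b,c\}$ is a reduct of $U$. Removing leaf 2 and attribute $b$ gives the reduct $\{a,c\}$ of $\{1,3,4\}$. The choice matters: $\{b,c\}$ occurs in no bireduct, as it would need both of the conflicting objects 1 and 3.

We now arrange all bireducts in a tree and apply reverse search [13]. The idea of steering towards a solution by a canonical part of it is borrowed from proximity search [14]. For $B\Rrightarrow_X d$ and $v\in U$, put
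$$\mathrm{ins}_B(X,v)=\mathrm{cl}_B\big(\{v\}\cup\{i\in X:\{i,v\}\text{ is not a }B\text{-conflict}\}\big).$$
The *successors* of a bireduct $(B,X)$ are the pairs $(B',\mathrm{ins}_{B'}(X,v))$, where $v\in U$, $B\subseteq B'\subseteq A$ and $|B'\setminus B|\le1$. There are at most $(n+1)m$ of them. They need not be bireducts.

**Theorem 1.** *All bireducts of a decision system can be listed with delay $O(n^2m^3)$ in polynomial space.*

*Proof.* *The parent.* Let $(B,X)$ be a bireduct. Among the subsets of $X$ of which $B$ is a reduct, let $W$ be the one of least weight $w(W)=\sum_{i\in W}2^i$. These subsets are closed under taking supersets within $X$. So $W$ is found by scanning $X$ in decreasing order and deleting an object whenever $B$ remains a reduct. Clearly $W$ is inclusion-minimal.

We define a $B$-maximal set $T\supseteq W$ that depends only on $B$ and $W$. If $B=\emptyset$, then $W=\emptyset$ and we put $T=\mathrm{cl}_\emptyset(\emptyset)$. Otherwise, take $b$ and $v$ from the proof of Proposition 4 and put
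$$B^-=B\setminus\{b\},\qquad X^-=\mathrm{cl}_{B^-}(W\setminus\{v\}),\qquad T=\mathrm{ins}_B(X^-,v).$$
Then $(B^-,X^-)$ is a bireduct. Moreover $W\subseteq T$, because $W\setminus\{v\}\subseteq X^-$ and $W$ has no $B$-conflict.

The *root* is the bireduct $(\emptyset,\mathrm{cl}_\emptyset(\emptyset))$. Every other bireduct $(B,X)$ gets a parent as follows.

1. If $X=T$, then $B\ne\emptyset$, and the parent is $(B^-,X^-)$.
2. If $X\ne T$, let $C$ be the $B$-class of the smallest object on which $X$ and $T$ differ. The parent is $(B,X')$, where $X'=(X\setminus C)\cup(T\cap C)$.

In case 2, the set $X'$ is $B$-maximal and contains $X\cap T\supseteq W$, so $(B,X')$ is a bireduct. Also $X=\mathrm{ins}_B(X',u)$ for any $u\in X\cap C$. Thus in both cases $(B,X)$ is a successor of its parent.

*Acyclicity.* Assign to $(B,X)$ the triple
$$\big(|B|,\ w(W),\ \text{the number of }B\text{-classes on which }X\text{ and }T\text{ differ}\big).$$
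In case 1, passing to the parent decreases the first entry. In case 2, the first entry is unchanged and the second does not increase, since $W\subseteq X'$. If the second is unchanged too, then so are $W$ and $T$, and the third decreases. The triple therefore decreases lexicographically, and the parent relation is a rooted tree on all bireducts.

*Cost of a step.* Classes and critical pairs are computed in time $O(nm^2)$. If we keep a counter of critical pairs for each attribute, the scan for $W$ takes time $O(m^2)$. So testing a pair for being a bireduct and finding its parent take time $O(nm^2)$. By testing all successors and radix sorting, we obtain the ordered list of distinct children of a node in time $O(n^2m^3)$.

*Traversal.* Traverse the tree depth-first, remembering only the current node, the parity of its depth, and whether it is being entered or left. The next sibling is found by recomputing the parent and its children. Following [15], report nodes of even depth on entry and nodes of odd depth on exit. Of any two consecutive entry or exit events, at least one produces an output. This gives the stated delay and space. □

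## 4 Listing Bireducts with Few Outliers

Filtering the output of Theorem 1 is not enough for $\varepsilon$-bireducts, as they may form an exponentially small fraction of all bireducts. Instead, we first find their sets of objects.

Call $X\subseteq U$ *large* if $|X|\ge(1-\varepsilon)m$. For $k\ge0$, let $\mathcal S_k$ consist of all sets
$$A\setminus\big(D(i_1,j_1)\cup\dots\cup D(i_k,j_k)\big),\qquad i_1,j_1,\dots,i_k,j_k\in U.$$
Then $|\mathcal S_k|\le m^{2k}$, and $\mathcal S_k\subseteq\mathcal S_{k+1}$ because $D(i,i)=\emptyset$. Let $\mathcal X_k$ be the family of large sets that are $S$-maximal for some $S\in\mathcal S_k$. The next result shows that if $\mathcal X_k$ is small compared with $k$, then it is already complete. The proof uses nets in the sense of [16].

**Proposition 5.** *Suppose that $\mathcal X_k\ne\emptyset$ and*
$$k\ge(1+\lfloor\log m\rfloor)(1+\lfloor\log|\mathcal X_k|\rfloor).\tag{1}$$
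*Then $X\in\mathcal X_k$ for every $\varepsilon$-bireduct $(B,X)$.*

*Proof.* For $B\subseteq S\subseteq A$, put $X_S=\mathrm{cl}_S(X)$. This set is large and $S$-maximal. We first check that
$$B\subseteq S'\subseteq S\quad\Longrightarrow\quad X_{S'}\subseteq X_S.\tag{2}$$
Let $i\in X_{S'}\setminus X$. The $S'$-class of $i$ does not meet $X$. Otherwise $i$ would share its $B$-class and its decision with an element of the $B$-maximal set $X$, and so would belong to $X$. Hence $d(i)$ is the least decision in this class. The $S$-class of $i$ is a subset of it, so it also misses $X$ and has least decision $d(i)$. This proves (2).

For each $u\notin X$, choose $u^*\in X$ forming a $B$-conflict with $u$. Start with $S=A$ and repeat the following round while $Y=X_S\setminus X$ is nonempty.

Call a member of $\mathcal X_k$ *heavy* if it contains more than half of $Y$. By averaging, for any nonempty collection of heavy sets, some element of $Y$ belongs to more than half of them. Greedy selection thus gives a set $R\subseteq Y$ that meets all heavy sets and has size at most $1+\lfloor\log|\mathcal X_k|\rfloor$. Replace $S$ by
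$$S'=S\setminus\bigcup_{u\in R}D(u,u^*).$$
Note that $B\subseteq S'$. Each $u\in R$ forms an $S'$-conflict with $u^*\in X$, so $X_{S'}\cap R=\emptyset$.

During the first $1+\lfloor\log m\rfloor$ rounds, (1) guarantees $S'\in\mathcal S_k$, and hence $X_{S'}\in\mathcal X_k$. This set misses $R$, so it is not heavy. By (2),
$$|X_{S'}\setminus X|=|X_{S'}\cap Y|\le|Y|/2.$$
Therefore $Y$ becomes empty within these rounds, and then $X=X_S\in\mathcal X_k$. □

**Theorem 2.** *Fix a rational $\varepsilon\in[0,1)$. Let $N$ be the number of $\varepsilon$-bireducts and let $K=n+m+N$. All $\varepsilon$-bireducts can be listed in time $K^{O(\log^2K)}$. Under ETH, they cannot be listed in time $K^{O(1)}$.*

*Proof.* For a given $S$, the large $S$-maximal sets can be listed with polynomial delay. Choose decisions class by class, and abandon a branch if taking the most frequent decision in every remaining class does not give a large set. By Proposition 1(3), each set obtained occurs in an $\varepsilon$-bireduct. Hence $|\mathcal X_k|\le N$, and $\mathcal X_k$ is computable in time $m^{2k}(K+k)^{O(1)}$.

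If $\mathcal X_0=\emptyset$, there is no $\varepsilon$-bireduct $(B,X)$, since $\mathrm{cl}_A(X)$ would belong to $\mathcal X_0$. Otherwise, increase $k$ until (1) holds. This happens for some $k\le(1+\lfloor\log m\rfloor)(1+\lfloor\log N\rfloor)$, so it takes time $K^{O(\log^2K)}$.

For each $X\in\mathcal X_k$, use Proposition 2 to list the reducts of $X$. They are the minimal transversals of $\{D(i,j):i,j\in X,\ d(i)\ne d(j)\}$. There are at most $N$ of them, because each reduct $B$ gives the $\varepsilon$-bireduct $(B,\mathrm{cl}_B(X))$. Report $(B,X)$ whenever $X$ is $B$-maximal. By Proposition 5, nothing is missed.

For the lower bound, take a hypergraph with $h\ge1$ edges, all nonempty, and use its vertices as attributes. Create an all-zero object with decision 1. For each edge, create its characteristic vector with decision 0. Add $p=\lfloor\varepsilon(h+1)/(1-\varepsilon)\rfloor+1$ padding objects with value 2 on every attribute and pairwise different decisions.

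For $m=h+1+p$ we have $p-1\le\varepsilon m<p$. A conflict-free set contains at most one padding object. So a large conflict-free set consists of all $h+1$ original objects and one padding object, and it cannot be extended. For such a set $X$, we have $B\Rrightarrow_X d$ iff $B$ is a transversal. Thus the $\varepsilon$-bireducts list each minimal transversal exactly $p=O(h)$ times, and Proposition 2 applies. □

## 5 Listing Bireducts in Data Streams

Let $\mathcal R(l,r)$ be the family of reducts of $\langle l,r\rangle$. Given $B\in\mathcal R(l,r)$, extend the interval to the left and then to the right for as long as no $B$-conflict appears. By Proposition 1(2), the result is a temporal bireduct. Every temporal bireduct arises in this way from its own interval.

The upper bound is a two-sided form of Berge multiplication [17]. It uses the fact that only one pair of objects of an interval lies in no shorter subinterval.

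**Theorem 3.** *All $N$ temporal bireducts of a decision system can be listed in time $O(N^2n^2m^4)$, with the $k$-th one reported within time $O(k^2n^2m^4)$.*

*Proof.* We have $\mathcal R(l,l)=\{\emptyset\}$. For $l<r$, every $B\in\mathcal R(l,r)$ has the form
$$B=B_1\cup B_2\cup Q,\qquad B_1\in\mathcal R(l,r-1),\quad B_2\in\mathcal R(l+1,r),\quad|Q|\le1.\tag{3}$$
Indeed, $B$ contains reducts $B_1$ and $B_2$ of the two shorter intervals. If $d(l)\ne d(r)$, it also contains an attribute of $D(l,r)$, which we place in $Q$. The union leaves no conflict in $\langle l,r\rangle$, so it equals $B$.

Process the intervals by increasing length, and test each candidate (3) in time $O(nm^2)$. Extend each reduct to a temporal bireduct as soon as it is found, within the same time bound, and report the result if it is new. Repetitions are detected with tries.

Different members of one family $\mathcal R(l,r)$ give different outputs. So, while at most $k$ outputs have been made, every family computed has at most $k$ members. Each of the at most $m^2$ intervals has then contributed at most $(n+1)k^2$ candidates. □

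We now show that the quadratic cost of (3) is unavoidable under SETH. We encode blocks of variables over a finite field, with one direction for each clause. This idea is adapted from the polynomial labels of [3], as described in [9]. The new ingredient is a splitting of the hard hypergraph into two lists, all of whose prefixes have few minimal transversals.

Fix $\kappa$, and let $\varphi$ be a $\kappa$-CNF formula with $\nu$ variables and $M\ge1$ distinct clauses, so that $M=\nu^{O(1)}$. Put
$$\beta=\lceil\sqrt\nu\rceil,\qquad q=2^\beta,\qquad s=\lceil\nu/(2\beta)\rceil.$$
After adding dummy variables, split the variables into $s$ groups of size $2\beta$. Identify the assignments to the $i$-th group with the points of a copy $V_i$ of the affine plane $\mathbb F_q^2$. We call $V_i$ a *block*. Order $V=V_1\cup\dots\cup V_s$ linearly, block after block. Let $E_j\subseteq V$ consist of the points that make some literal of clause $j$ true.

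The plane has $q+1$ directions, each with $q$ parallel lines. For large $\nu$ we have $q+1\ge M+2$. Name $M$ of the directions $1,\dots,M$ and call them *clause directions*. Name two further directions $\lambda$ and $\rho$.

From now on, a *pair* means two distinct points of the same block. For a pair $p\subseteq V_i$, let $\ell(p)\subseteq V_i$ be the line through it. For $\theta\in\{\lambda,\rho\}$, define
$$Z^\theta(p)=\begin{cases}(V_i\setminus\ell(p))\cup E_j&\text{if }\ell(p)\text{ has clause direction }j,\\ V_i\setminus\ell(p)&\text{if }\ell(p)\text{ has direction }\theta,\\ V&\text{otherwise.}\end{cases}$$
Let $\mathcal H^\theta$ be the list of edges $\{u,v,w\}$, where $u<v$ form a pair and $w\in Z^\theta(\{u,v\})$, sorted lexicographically by $(u,v,w)$. We allow $w\in\{u,v\}$ and keep repeated edges. Finally, put
$$\Lambda=q^4\big((M+1)q\big)^s=2^{\nu/2+O(\sqrt\nu\log\nu)}.\tag{4}$$

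To count maximal independent sets, we describe each of them by a simple superset.

**Proposition 6.** *Assign a set $Z(p)\subseteq V$ to each pair $p$, and consider the hypergraph with edges $p\cup\{w\}$ for $w\in Z(p)$. For $C\subseteq V$, let $Z(C)$ be the union of $Z(p)$ over all pairs $p\subseteq C$. Let $I$ be a maximal independent set, and let sets $C_1,\dots,C_s$ satisfy*
$$I\cap V_i\subseteq C_i\subseteq V_i,\qquad I\cap Z(C_i)=\emptyset.\tag{5}$$
*Then $I=C\setminus Z(C)$ for $C=C_1\cup\dots\cup C_s$. In particular, the sets $C_i$ determine $I$.*

*Proof.* A set $J$ is independent iff $J\cap Z(J)=\emptyset$. As $Z$ is monotone, $C\setminus Z(C)$ is independent. Since pairs lie within blocks, $Z(C)=\bigcup_iZ(C_i)$. So $C\setminus Z(C)$ contains $I$ by (5), and maximality gives equality. □

**Proposition 7.** *For $\theta\in\{\lambda,\rho\}$, every prefix of $\mathcal H^\theta$ has at most $\Lambda$ maximal independent sets.*

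*Proof.* The empty prefix has one. Otherwise, let the last edge of the prefix come from a pair $p_0\subseteq V_t$. Call the pairs that lexicographically precede $p_0$ *complete*. The prefix has the form considered in Proposition 6. Here $Z(p)=Z^\theta(p)$ for complete pairs, $Z(p_0)\subseteq Z^\theta(p_0)$, and $Z(p)=\emptyset$ for later pairs.

Let $I$ be a maximal independent set and put $I_i=I\cap V_i$. We choose sets $C_i$ satisfying (5).

1. If $i>t$, take $C_i=V_i$. Then $Z(C_i)=\emptyset$.
2. If $i\le t$ and $I_i$ contains a complete pair $p$, take $C_i=\ell(p)$. Since $I$ avoids $Z(p)$, this line contains $I_i$, and its direction is $\theta$ or a clause direction. As $Z^\theta$ depends only on the line, $Z(C_i)=Z(p)$.
3. If $i<t$ and $I_i$ contains no complete pair, then $|I_i|\le1$. Let $C_i$ be a line of direction $\theta$ containing $I_i$. Then $Z(C_i)=V_i\setminus C_i$, which $I$ avoids.
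4. If $I_t$ contains no complete pair and $|I_t|\le1$, take $C_t=I_t$. Then $Z(C_t)=\emptyset$.
5. If $I_t$ contains no complete pair and $u<v$ are its two smallest points, take $C_t=\{u\}\cup\{w\in V_t:w\ge v\}$. Every pair in $C_t$ other than $\{u,v\}$ comes after $\{u,v\}$, and hence after $p_0$. Thus $Z(C_t)=Z(\{u,v\})$, which $I$ avoids.

There is one choice for each $i>t$, and there are at most $(M+1)q$ choices for each $i<t$. Cases 4 and 5 give at most $1+q^2+\binom{q^2}{2}\le q^4$ sets, so there are at most $(M+1)q+q^4$ choices for $i=t$. The product is at most $\Lambda$. □

Case 3 is the key step. It describes a lone point by one of $q$ lines instead of one of $q^2$ points. In the union of the two lists, neither $\lambda$ nor $\rho$ is available for this purpose, and only an unsatisfied clause can supply a direction.

Call $I\subseteq V$ *satisfying* if it has at most one point in each block and meets every $E_j$. Such a set exists iff $\varphi$ is satisfiable.

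**Proposition 8.** *Let $\mathcal H=\mathcal H^\lambda\cup\mathcal H^\rho$. At most $\Lambda$ maximal independent sets of $\mathcal H$ are not satisfying. If $\varphi$ is satisfiable, then some maximal independent set of $\mathcal H$ is satisfying.*

*Proof.* Here $Z(p)=Z^\lambda(p)\cup Z^\rho(p)$. For $p\subseteq V_i$, this equals $(V_i\setminus\ell(p))\cup E_j$ if $\ell(p)$ has clause direction $j$, and $V$ otherwise.

Let $I$ be maximal independent and not satisfying. Then $I$ misses some $E_j$. If $I$ contains no pair, this holds by definition. If it contains a pair $p$, then $\ell(p)$ must have a clause direction $j$, and $I$ avoids $Z(p)\supseteq E_j$.

Fix such a $j$. If $I\cap V_i$ contains a pair $p$, take $C_i=\ell(p)$. Otherwise, let $C_i$ be a line of direction $j$ containing $I\cap V_i$. Then (5) holds, and every $C_i$ is a line with a clause direction. By Proposition 6, there are at most $(Mq)^s\le\Lambda$ such sets $I$.

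The $s$ points of a satisfying assignment contain no pair, so they are independent. Adding any point creates a pair $p$. The set $Z(p)$ contains some $E_j$, which the assignment meets. Hence these $s$ points form a maximal independent set. □

**Table 3.** The stream built from $\varphi$, where $\chi_e$ is the characteristic vector of an edge $e$

| Objects, in stream order | Attributes in $V$ | $g_1$ | $g_2$ | $d$ |
|---|---|---|---|---|
| object $1$ | all 0 | 0 | 0 | 1 |
| object $2$ | all 0 | 1 | 0 | 0 |
| one for each $e\in\mathcal H^\lambda$, in list order | $\chi_e$ | 0 | 0 | 0 |
| one for each $e\in\mathcal H^\rho$, in reverse order | $\chi_e$ | 1 | 1 | 0 |
| object $m-1$ | all 0 | 1 | 0 | 0 |
| object $m$ | all 0 | 1 | 1 | 1 |

**Theorem 4.** *Assume SETH and let $\gamma>0$. No algorithm lists all $N$ temporal bireducts in time $N^{2-\gamma}(nm)^{O(1)}$, even for consistent systems with binary attributes and a binary decision. In particular, they cannot be listed with polynomial delay.*

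*Proof.* Given $\varphi$, build the stream of Table 3 with $A=V\cup\{g_1,g_2\}$. Its size and construction time are $2^{O(\sqrt\nu)}$.

Only objects $1$ and $m$ have decision 1. As $i$ runs through $2,\dots,m-1$, the sets $D(1,i)$ are first $\{g_1\}$, then the edges of $\mathcal H^\lambda$ in order, and then sets containing $g_1$. As $i$ runs in the opposite direction, the sets $D(m,i)$ are first $\{g_2\}$, then the edges of $\mathcal H^\rho$ in order, and then sets containing $g_2$. All these sets are nonempty, so the system is consistent. The reducts of its intervals are as follows.

- A one-element interval, or an interval containing neither $1$ nor $m$, has only the reduct $\emptyset$.
- For $1<r<m$, the reducts of $\langle1,r\rangle$ are the sets $\{g_1\}\cup T$, where $T$ is a minimal transversal of the corresponding prefix of $\mathcal H^\lambda$.
- For $1<l<m$, the reducts of $\langle l,m\rangle$ are the sets $\{g_2\}\cup T$, where $T$ is a minimal transversal of the corresponding prefix of $\mathcal H^\rho$.
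- The reducts of $\langle1,m\rangle$ are the sets $\{g_1,g_2\}\cup T$, where $T$ is a minimal transversal of $\mathcal H$.

If $\varphi$ is unsatisfiable, Propositions 7 and 8 show that each interval has at most $\Lambda$ reducts. Hence $N\le m^2\Lambda$.

Suppose the algorithm exists, where we may assume that $\gamma<1$ is rational. Run it for the number of steps that its time bound allows when $N=m^2\Lambda$. If it does not stop, then $\varphi$ is satisfiable. If it stops, then by Proposition 8, $\varphi$ is satisfiable iff it has reported some $(B,\langle1,m\rangle)$ with $V\setminus B$ satisfying.

By (4), this decides $\kappa$-SAT in time $2^{(1-\gamma/2)\nu+o(\nu)}$ for every fixed $\kappa$, contradicting SETH. □

## 6 Conclusions

The three kinds of bireducts in [6] differ only in which sets of objects they admit, yet under SETH their listing problems have three different complexities. Admitting all sets gives polynomial delay. Admitting intervals gives an optimal exponent of exactly 2. Admitting only large sets gives a problem that is quasi-polynomial but not polynomial in the input and output size. Temporal bireducts thus join the problems of [9] in separating incremental polynomial time from polynomial delay under SETH, here with matching upper and lower exponents.

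Several questions remain open. Theorem 3 stores whole families of reducts, and we do not know whether its time bound can be reached in polynomial space. We also do not know whether listing $\varepsilon$-bireducts is polynomially equivalent to dualization. Finally, the forest in Proposition 4 relies on the transitivity of indiscernibility, so tolerance-based and fuzzy bireducts will need a different argument.
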